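# Interval-Decomposability without Foresight, and Convexity

Claude

*Autonomous unpublished manuscript*

Finitely many continuous adapted processes in $R^n$ are swapped on intervals, each swap being decided from the past alone. Nothing is assumed about their law, and nothing beyond continuity about their paths. The closure of the resulting hull under uniform convergence in probability is determined. Necessary and sufficient conditions follow for it to be convex, and for it to be the whole space. In particular, a real continuous adapted process which is a semimartingale on no stochastic interval approximates every continuous adapted process starting at zero, merely by being switched on and off.

*Keywords:* Interval-decomposable sets, nonanticipative swapping, relaxation, semimartingales.

*2020 Mathematics Subject Classification:* 28B20, 60G07, 60H05, 93E20.

## 1. Introduction

Swapping among functions is a classical source of convexity. Artstein [2], extending Halkin's [7] form of the Lyapunov Convexity Theorem, showed that it requires no differentiability. Let $h_0,\dots,h_m$ be continuous maps from $[0,1]$ to $R^n$ that vanish at $0$. Cut $[0,1]$ into finitely many intervals, and on each of them follow the increments of one $h_i$. The resulting functions form the *interval-decomposed hull*. Their endpoints form a convex set, and the closure of the hull in the sup-norm is convex ([2], Theorems 4.1 and 6.4).

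These swaps use knowledge of the future. In the proof of Theorem 6.4 of [2], for instance, a swap begins at the last visit to one level before another level is reached. A decision maker who watches the functions unfold cannot recognize that moment. We ask what remains of the theory when the functions are random and the swaps occur at stopping times.

Brownian motion shows that convexity may be lost, and one might expect rougher paths to be worse. We show that a martingale part is in fact the only obstruction. It may be hidden, however. It can be confined to a random set of times, or lie along a randomly moving direction. We detect it by *multipliers*, which are semimartingales whose scalar products with the differences $h_i-h_0$ are again semimartingales. The main result describes, through multipliers, the closed causal hull of any finite family of continuous adapted processes in $R^n$.

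The closest earlier results known to us concern the Bichteler–Dellacherie theorem. It says that a càdlàg adapted process is a semimartingale exactly when its integrals with simple integrands bounded by $1$ are bounded in probability. Delbaen and Schachermayer [4], Beiglböck, Schachermayer and Veliyev [3], and Kardaras and Platen [8] refine this, for locally bounded or nonnegative processes, by showing that a non-semimartingale allows some form of arbitrage. These results produce a gain with positive probability, and do not identify the trajectories that can be followed.

For fractional Brownian motion with Hurst index above $\frac12$, Mishura, Shevchenko and Valkeila [11] represent arbitrary terminal values as improper integrals of adapted integrands, which take a continuum of values. A related degeneracy is known in the anticipating control of rough signals, see [1], [5]. Here the integrands are adapted and take only the values $0$ and $1$, the whole trajectory is prescribed, and the process is arbitrary.

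Section 2 introduces causal swapping and multipliers. Section 3 states the main theorem and prepares its proof, which is given in Section 4. Convexity is the subject of Section 5. Section 6 determines when every process can be approximated, and treats the real-valued case and two examples.

## 2. Causal swapping and multipliers

We fix a probability space with a right-continuous and complete filtration $(\mathcal F_t)$, $0\le t\le1$. Stopping times take values in $[0,1]$. Let $\mathcal C$ be the space of continuous adapted processes in $R^n$ which vanish at $0$, with the topology of uniform convergence in probability. We write $I_E$ for an indicator function, $[y]$ for quadratic variation, and $B_a$ for the open ball of radius $a$ around the origin of $R^n$.

Semimartingales are càdlàg and may take values in a separable Hilbert space. We use their standard calculus, see [10], [12], and mainly three facts.

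- The integrals of predictable integrands of norm at most $1$ against a fixed semimartingale are bounded in probability.
- Stochastic integrals obey dominated convergence.
- By Itô's formula, a $C^3$ map between Hilbert spaces, with derivatives bounded on bounded sets, takes semimartingales to semimartingales.

**Definition 2.1.** Let $\mathcal H=\{h_0,\dots,h_m\}\subset\mathcal C$. Let $0=\tau_0\le\dots\le\tau_k=1$ be stopping times, and let $i_j$ be an $\mathcal F_{\tau_j}$-measurable index in $\{0,\dots,m\}$. The process

$$h(t)=\sum_{j<k}\big(h_{i_j}(t\wedge\tau_{j+1})-h_{i_j}(t\wedge\tau_j)\big)\tag{1}$$

is a *causal combination* of $\mathcal H$. The set $\mathcal H_c$ of these combinations is the *causal hull*, and $\overline{\mathcal H_c}$ is its closure in $\mathcal C$.

By *weights* we mean a predictable process $\lambda=(\lambda_0,\dots,\lambda_m)$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$. Thus (1) reads $h=\sum\int\lambda_i\,dh_i$, with simple weights taking the values $0$ and $1$. On a one-point probability space, $\mathcal H_c$ is the hull studied in [2].

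**Example 2.2.** Let $\mathcal H=\{0,W\}$, where $W$ is a real Brownian motion for the filtration. For every $h\in\mathcal H_c$, the process $2h-W$ is an integral of signs against $W$, so it is a Brownian motion. Hence $\frac12W\notin\overline{\mathcal H_c}$. Even the endpoint $\frac12W(1)$ cannot be approximated. □

A continuous process need not be an integrator, but a semimartingale can be integrated against it by parts. For a semimartingale $p$ and a continuous adapted process $\xi$ in the same Hilbert space, put

$$J(p,\xi)(t)=\langle p(t),\xi(t)\rangle-\langle p(0),\xi(0)\rangle-\int_0^t\langle\xi,dp\rangle .\tag{2}$$

This is a backward integral, compare Russo and Vallois [15]. The jumps in (2) cancel, so $J=J(p,\xi)$ is continuous. For stopping times $\sigma\le\tau$,

$$J(\tau)-J(\sigma)=\langle p(\tau),\xi(\tau)-\xi(\sigma)\rangle-\int_\sigma^\tau\langle\xi-\xi(\sigma),dp\rangle .\tag{3}$$

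In particular, $J$ is constant on $[\sigma,\tau]$ if $\xi$ is constant there, or if $p=0$ on $[\sigma,\tau)$. We call this property *locality*.

Write $t_k=k/\nu$ and $\delta_kY=Y(t_k)-Y(t_{k-1})$. The symbol $\lim\sum$ denotes the limit in probability, as $\nu\to\infty$, of the sum over $0<t_k\le t$.

**Lemma 2.3.** *We have*

$$J(p,\xi)(t)=\lim\sum\langle p(t_k),\delta_k\xi\rangle .\tag{4}$$

*If $J(p,\xi)$ is a semimartingale, then*

$$[J(p,\xi)](t)=\lim\sum\langle p(t_k),\delta_k\xi\rangle^2 .\tag{5}$$

**Proof.** By (3), $\langle p(t_k),\delta_k\xi\rangle=\delta_kJ+\delta_ke$, where $e$ is the integral against $p$ of the process equal to $\xi-\xi(t_{k-1})$ on $(t_{k-1},t_k]$. This integrand tends to $0$ uniformly, so $e$ and $[e]$ tend to $0$ uniformly in probability. Consequently

$$\sum(\delta_ke)^2=\sum\delta_k[e]+2\sum\int_{t_{k-1}}^{t_k}\big(e(s-)-e(t_{k-1})\big)\,de(s)$$

tends to $0$ in probability. Both claims follow. □

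**Definition 2.4.** Let $x_0,\dots,x_m\in\mathcal C$. A semimartingale $p$ in $R^n$ is a *multiplier* of this family if every $p\cdot(x_i-x_0)$, or equivalently every $J(p,x_i-x_0)$, is a semimartingale. The family is *balanced* if the following two conditions hold.

(a) $J(p,x_i)$ is a semimartingale for every multiplier $p$ and every $i$.

(b) For every countable set of multipliers there are weights $\lambda$ such that, for each $p$ in the set,

$$\sum_i\int\lambda_i\,dJ(p,x_i)=0,\qquad\sum_i\int\lambda_i\,d[J(p,x_i)]=0 .\tag{6}$$

**Remark 2.5.** Suppose that the $x_i$ are semimartingales. Then every semimartingale is a multiplier, and balance means that $\sum\int\lambda_i\,dx_i=0$ and $\sum\int\lambda_i\,d[x_i]=0$ for some weights. The drifts may cancel on average, but a member with positive weight must carry no noise. Definition 2.4 asks for the same, only in the directions seen by multipliers.

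## 3. A causal relaxation theorem

Subtracting a common process from all members of a family does not change its multipliers. The main result is the following.

**Theorem 3.1.** *Let $\mathcal H=\{h_0,\dots,h_m\}\subset\mathcal C$ and $g\in\mathcal C$. Then $g\in\overline{\mathcal H_c}$ if and only if the family $h_0-g,\dots,h_m-g$ is balanced.*

The substance is the sufficiency. We shall consider the value function of the problem of staying near $g$. It is a submartingale along each $h_i-g$, since not swapping is always allowed. We show that this forces the directions in which it varies to come from multipliers. Balance then shows that staying near $g$ costs nothing.

Four lemmas are needed. The first two deal with the times at which a process vanishes. They use the crossing argument familiar from the theory of local time.

**Lemma 3.2.** *Let $p$ be a semimartingale in a separable Hilbert space, let $\xi_0,\dots,\xi_m$ be continuous and adapted, and suppose that $J(p,\xi_i)$ is a semimartingale for $i\ge1$. For bounded predictable $\lambda_i$, put*

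$$D=J(p,\xi_0)+\sum_{i\ge1}\int\lambda_i\,dJ(p,\xi_i).$$

*If, almost surely, $D$ is constant on every interval on which $p$ has no zero, then $D=0$.*

**Proof.** Fix $\gamma>0$. With $\beta_0=0$ and $\inf\emptyset=1$, define

$$\alpha_k=\inf\{t\ge\beta_{k-1}:\|p(t)\|>2\gamma\},\qquad\beta_k=\inf\{t\ge\alpha_k:\|p(t)\|<\gamma\}.$$

These times reach $1$ after finitely many steps. Let $E_\gamma=\bigcup(\alpha_k,\beta_k]$. By assumption, $\int I_{E_\gamma}dD=0$. We claim that for every $J=J(p,\xi)$ and every $t$,

$$\int_0^tI_{E_\gamma}\,dJ\to J(t)\quad\text{in probability as }\gamma\to0 .\tag{7}$$

By stopping $\xi$ we may take $t=1$.

Let $\Sigma_\gamma$ be the sum of $\|p(\alpha_k)\|$ over $\alpha_k<1$. Let $u=p(\alpha_k)/\|p(\alpha_k)\|$ on $(\alpha_k,\beta_k]$, and $u=0$ elsewhere. If $\beta_k<1$, then $\|p(\beta_k)\|\le\frac12\|p(\alpha_k)\|$. Therefore

$$\tfrac12\Sigma_\gamma\le\|p(1)\|-\int_0^1\langle u,dp\rangle ,$$

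and $\Sigma_\gamma$ is bounded in probability, uniformly in $\gamma$.

Fix $\eta>0$ and consider the successive times at which $\xi$ has moved by $\eta$. Their number $N_\eta$ is finite and does not depend on $\gamma$. Cut the intervals $(\beta_{k-1},\alpha_k]$ at these times. On each piece $\xi$ oscillates by at most $2\eta$, and at each new endpoint $\|p\|\le2\gamma$. Summing (3) over the pieces gives

$$\Big|J(1)-\int_0^1I_{E_\gamma}dJ\Big|\le2\eta\big(\Sigma_\gamma+\|p(1)\|+2\gamma N_\eta\big)+\Big|\int_0^1\langle\zeta,dp\rangle\Big|,$$

where $\zeta$ is predictable and $\|\zeta\|\le2\eta$. Letting $\gamma\to0$ and then $\eta\to0$ proves (7).

For $t>0$, $I_{E_\gamma}(t)$ tends to $I_{\{p(t-)\ne0\}}$. If $J$ is a semimartingale, then (7) and dominated convergence give

$$J=\int I_{\{p(t-)\ne0\}}\,dJ ,\tag{8}$$

and hence $\int I_{E_\gamma}\lambda_i\,dJ\to\int\lambda_i\,dJ$. Thus $D=\lim\int I_{E_\gamma}dD=0$. □

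**Lemma 3.3.** *Let $N=S+R$, where $S$ is a real semimartingale and $R$ is continuous and adapted. If, almost surely, $R$ is constant on every interval on which $N$ has no zero, then $N$ is a semimartingale.*

**Proof.** Define $\alpha_k,\beta_k$ as above, with $N$ in place of $\|p\|$, and consider

$$(N-2\gamma)^+-\int I_{\{N(t-)>2\gamma\}}\,dS .$$

On $[\alpha_k,\beta_k]$ the processes $N$ and $S$ have the same increments, so this expression is nondecreasing there by the Tanaka–Meyer formula. On $[\beta_{k-1},\alpha_k]$ the integral is constant and the first term vanishes before $\alpha_k$. The expression is therefore nondecreasing on $[0,1]$.

Letting $\gamma\to0$ shows that $N^+-\int I_{\{N(t-)>0\}}dS$ is nondecreasing, so $N^+$ is a semimartingale. The same argument applies to $-N$. □

The *mean variation* of an adapted integrable process $Y$ in a separable Banach space is

$$\mathrm{mv}(Y)=\sup\sum_k\mathbb E\,\big\|\mathbb E[Y(s_k)-Y(s_{k-1})\mid\mathcal F_{s_{k-1}}]\big\| ,$$

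where the supremum is over all partitions of $[0,1]$. A submartingale with values in $[0,1]$ has mean variation at most $1$. For operators we use the trace norm $\|\cdot\|_1$.

In the next lemma, $\xi$ and $\zeta$ themselves may be arbitrarily irregular in time.

**Lemma 3.4.** *Let $K$ be an adapted process of symmetric trace class operators on a separable Hilbert space, and let $\xi,\zeta$ be adapted processes in that space. Suppose that $\|K\|_1$, $\|\xi\|$, $\|\zeta\|$, $\mathrm{mv}(K)$, $\mathrm{mv}(K\xi)$ and $\mathrm{mv}(K\zeta)$ are at most $C$. Then $\mathrm{mv}(\langle\xi,K\zeta\rangle)$ is bounded by a constant depending only on $C$.*

**Proof.** By polarization we may take $\zeta=\xi$. Put $b=K\xi$ and $q=\langle\xi,K\xi\rangle$. For $s<t$ and $w=\xi_s-\xi_t$,

$$q_t-q_s=2\langle\xi_s,b_t-b_s\rangle-\langle\xi_s,(K_t-K_s)\xi_s\rangle+\langle w,K_tw\rangle .\tag{9}$$

The contributions of the first two terms to the mean variation are controlled by $\mathrm{mv}(b)$ and $\mathrm{mv}(K)$. The third term is at most $Q=\langle w,|K_t|w\rangle$ in absolute value. We bound $Q$ by the convexity of the trace norm.

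Define $T_t(\psi,c)=K_t\psi+cb_t$, for a vector $\psi$ and a real number $c$. Put $\kappa=(\xi_s,-1)$ and $L=(1+C^2)^{1/2}$. Then

$$\|\kappa\|\le L,\qquad T_s\kappa=0,\qquad T_t\kappa=K_tw .$$

Let $O$ be the partial isometry in the polar decomposition of $T_s$. It is $\mathcal F_s$-measurable, and $O\kappa=0$. Put

$$\Delta=\|T_t\|_1-\operatorname{tr}(O^*T_t)=\|T_t\|_1-\|T_s\|_1-\operatorname{tr}\big(O^*(T_t-T_s)\big).\tag{10}$$

Let $T_t=\sum a_j\langle v_j,\cdot\rangle u_j$ be a singular value decomposition. Since $O$ is a contraction which annihilates $\kappa$, we have $\|Ov_j\|\le1-\langle v_j,\kappa\rangle^2/(2L^2)$. Hence

$$\sum a_j\langle v_j,\kappa\rangle^2\le2L^2\Delta .$$

Moreover, $T_tT_t^*=K_t^2+b_t\otimes b_t\le L^2K_t^2$. The square root is operator monotone, so $(T_tT_t^*)^{1/2}\le L|K_t|$. For $y=\operatorname{sgn}(K_t)w$ this gives $\sum a_j\langle y,u_j\rangle^2\le LQ$. By the Cauchy–Schwarz inequality,

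$$Q=\langle y,T_t\kappa\rangle=\sum a_j\langle y,u_j\rangle\langle v_j,\kappa\rangle\le(LQ)^{1/2}(2L^2\Delta)^{1/2}.$$

Thus $Q\le2L^3\Delta$. By the second expression in (10), the sum of $\mathbb E\Delta$ over any partition is at most $\mathbb E\|T_1\|_1+\mathrm{mv}(K)+\mathrm{mv}(b)$. □

A *field* is an adapted family $u_t(z)$ of random continuous real functions of $z$. It is *regular* on a ball $B$ if it is a semimartingale in every Sobolev space $H^\ell(B)$.

**Lemma 3.5.** *Let $u$ be a field which is smooth in $z$. Suppose that, for each multi-index $\alpha$, the processes $\partial^\alpha u(z)$, $z\in B_{a+1}$, are uniformly bounded, right-continuous in $L_1$, and of uniformly bounded mean variation. Then $u$ has a modification which is regular on $B_a$. In each $H^\ell(B_a)$ it is the sum of a locally bounded martingale and a predictable process of integrable variation.*

**Proof.** Multiply $u$ by a smooth cutoff, equal to $1$ on $B_a$ and supported in $B_{a+1}$. Expand the product in a real Fourier series on a large cube. Integration by parts shows that the bounds and the mean variations of the coefficients decay faster than every power of the frequency.

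By Rao's theorem [13], a bounded real process $c$ which is right-continuous in $L_1$ and has finite mean variation has a càdlàg modification $M+F$. Here $M$ is a martingale, $F$ is predictable with $F(0)=0$, and $\mathbb E\operatorname{Var}F\le\mathrm{mv}(c)$. Note that $\sup|M|\le\sup|c|+\operatorname{Var}F$.

Apply this to each coefficient. The series of the martingale parts converges in every $H^\ell$, uniformly in $t$ and in $L_1$. The series of the predictable parts converges in expected variation. The martingale sum is locally bounded, being the difference of a bounded process and a predictable càdlàg one. □

## 4. Submartingale fields and the proof of the theorem

Put $r=2n+15$. Fix a smooth even probability density $\rho$ on $R^n$, supported in $B_1$, with $\rho(0)>0$.

**Proposition 4.1.** *Let $x_0,\dots,x_m\in\mathcal C$ be balanced, with $|x_i|\le\frac18$. Let $U$ be a field on $R^n$ with values in $[0,1]$. Suppose that, for every $i$ and every $|z|\le r-1$, the process $U_t(z+x_i(t))$ is a submartingale, right-continuous in $L_1$. Then $v_t=U_t*\rho*\rho*\rho$ satisfies*

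$$\mathbb E\,v_0(0)\le\mathbb E\,v_1(0).$$

If the $x_i$ were semimartingales, one could use the Itô–Wentzell formula, see Kunita [9]. The proof supplies a substitute for that formula.

**Proof.** Put $X_i=x_i-x_0$, so that $|X_i|\le\frac14$, and put $f_t(z)=v_t(z+x_0(t))$. For a field $u$ write

$$u^{\pm i}_t(z)=u_t(z\pm X_i(t)).$$

Call $u$ *admissible* if all the fields $u^{\pm i}$, $0\le i\le m$, are regular on $B_{n+3}$. These include $u$ itself.

*Step 1: The field $f$ is admissible.* The field $f^{+i}$ is a mollification of the submartingales $U_t(z+x_i(t))$, so Lemma 3.5 applies to it. In particular, we may and do take $f$ to be regular on $B_{n+5}$. All its derivatives in $z$ are bounded by deterministic constants. The fields $f^{\pm i}$ are then càdlàg on $B_{n+4}$. It remains to bound the mean variation of $\partial^\alpha f^{-i}(z)$, uniformly for $z\in B_{n+4}$.

Let $u_t=(U_t*\rho)(\cdot+x_0(t))$, so that $f=u*\rho*\rho$. On $L_2(B_{n+6})$, let $K_t$ be the symmetric operator with kernel $u_t^{+i}(w+w')$, and put

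$$\xi_t(w)=\rho(w+X_i(t)),\qquad\zeta_t(w)=\partial_z^\alpha\rho(w+X_i(t)-z).$$

A change of variables gives

$$K\xi=u*\rho,\qquad K\zeta=\partial^\alpha(u*\rho)(\cdot+z),\qquad\langle\xi,K\zeta\rangle=\partial^\alpha f^{-i}(z).$$

The trace norm of an operator with kernel $\phi(w+w')$ is at most a constant times

$$\sum_{|\beta|\le n+1}\|\partial^\beta\phi\|_{L_1(B_{2n+13})}.$$

Indeed, after a cutoff, Fourier inversion expresses the kernel as an integral of the rank-one kernels $e^{\mathrm i\theta\cdot w}e^{\mathrm i\theta\cdot w'}$. The same sum bounds the sup-norm of $\phi$ on $B_{2n+12}$, up to a constant.

Both $u$ and $u^{+i}$ are mollifications of submartingales with values in $[0,1]$. By Fubini's theorem, $K$, $K\xi$ and $K\zeta$ have mean variations bounded uniformly in $z$. Lemma 3.4 gives the required bound, and Lemma 3.5 gives the regularity of $f^{-i}$.

*Step 2: Two remainders.* For large $\ell$, evaluation at a point $y$ is represented by a vector $\varepsilon_y$ in $H^\ell$, which depends continuously on $y$. For an admissible $u$ and $z\in B_{n+2}$, define

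$$R_i(u,z)=2J(\nabla u(z),X_i)+J(u^{+i},\varepsilon_{z-X_i})-J(u^{-i},\varepsilon_{z+X_i}).$$

By (2),

$$R_i(u,z)-2\nabla u(z)\cdot X_i\ \text{ is a semimartingale.}\tag{11}$$

By (4),

$$R_i(u,z)=\lim\sum\big(2\nabla u_{t_k}(z)\cdot\delta_kX_i-u_{t_k}(z+\delta_kX_i)+u_{t_k}(z-\delta_kX_i)\big).\tag{12}$$

Next put $G_i(u)=J(u^{+i},\varepsilon_{-x_i})$. Since $X_i-x_i=-x_0$, formulas (2) and (4) give

$$G_i(u)(t)=u_t(-x_0(t))-u_0(0)-\int_0^t\langle\varepsilon_{-x_i},du^{+i}\rangle ,\tag{13}$$

$$G_i(u)=\lim\sum\big(u_{t_k}(-x_0(t_k))-u_{t_k}(-x_0(t_k)+\delta_kx_i)\big).\tag{14}$$

By (13), each $G_i(u)-G_0(u)$ is a semimartingale. For weights $\lambda$ we may therefore define

$$D(u)=G_0(u)+\sum_{i\ge1}\int\lambda_i\,d\big(G_i(u)-G_0(u)\big).$$

The remainders $R_i$ and $D$ are continuous processes and are linear in $u$. By (12) and (14), they do not depend on the Sobolev space or on the ball used to represent the evaluations. We shall find weights for which $D(f)=0$.

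*Step 3: Windows.* For $0\le d\le n+1$, let $\Gamma_d$ be the random set of times $t$ at which the vectors $\nabla f_t(z)$, $z\in B_{d+1}$, span a space of dimension at least $d$. Thus $\Gamma_0=[0,1]$ and $\Gamma_{n+1}=\emptyset$.

Fix $\ell>\frac n2+4$. The process

$$Z=(f,f^{+1},\dots,f^{+m},X_1,\dots,X_m)$$

is càdlàg in the separable space $H^\ell(B_{n+3})^{m+1}\times R^{nm}$. Let $Z^*$ be a value it takes at some time in $\Gamma_d$, and mark the components of $Z^*$ by a star. Choose $z_1,\dots,z_d\in B_{d+1}$ such that the vectors $\nabla f^*(z_j)$ are independent, and let $S^*$ be their span.

There are an open neighborhood $\mathcal O$ of $Z^*$ and a number $0<\eta<\frac12$ such that the following hold on $\mathcal O$.

(i) The vectors $\nabla f(z_j)$ are independent. The inverse of their Gram matrix, and the orthogonal projection $\Pi$ onto their span, are smooth functions of $f$.

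(ii) For each $i$, the system

$$f(z_j+y)=f^{+i}(z_j-X_i^*),\qquad j=1,\dots,d,\tag{15}$$

has exactly one solution $y=\Psi_i$ in $S^*\cap B_\eta$. It is a $C^3$ function of $(f,f^{+i})$ alone.

(iii) For each $i$, there is $y\in S^*\cap B_\eta$ with $\Pi y=\Pi(X_i-X_i^*)$.

Property (ii) is the implicit function theorem, since $y=0$ solves (15) at $Z^*$. The other two follow by continuity. After shrinking $\mathcal O$ and using cutoffs, the functions in (i) and (ii) extend to the whole space of their arguments, with three bounded derivatives. Along the process they are therefore semimartingales. For $d=0$ we take $\mathcal O$ to be the whole space and $\Pi=0$.

Countably many such neighborhoods cover all the values $Z^*$ in question. For each of them and each rational $s$, let $\tau$ be the first time from $s$ on at which $Z\notin\mathcal O$, or $1$ if there is none. We call $[s,\tau)$ a *$d$-window*.

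Every time in $\Gamma_d\cap(0,1)$ at which $Z$ is continuous is interior to a $d$-window. A continuous function on an interval which is locally constant off a countable set has countable range, so it is constant. This proves the following.

(W) *A continuous process which is constant on every $d$-window is constant on every interval contained in $\Gamma_d$.*

Fix a $d$-window. Let $\chi$ be its indicator, set $\Pi=0$ outside it, and split

$$\chi f=f'+f'',\qquad f'_t(z)=\chi(t)f_t(\Pi(t)z).$$

At a time in the window but not in $\Gamma_{d+1}$, all gradients of $f$ on $B_{d+2}$ lie in the range of $\Pi$. Then $f=f\circ\Pi$ on that ball. Hence

$$f''_t=0\ \text{ on }B_{d+2}\qquad\text{whenever }t\notin[s,\tau)\cap\Gamma_{d+1}.\tag{16}$$

*Step 4: The rows of $\Pi$ are multipliers.* We prove this for every $d$-window by downward induction on $d$, together with the following assertion.

($\mathrm A_d$) *For each $i$ and each $z\in B_{d+1}$, almost surely, $R_i(f,z)$ is constant on every interval contained in $\Gamma_d$.*

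The assertion is vacuous for $d=n+1$. Assume ($\mathrm A_{d+1}$) and fix a $d$-window. By locality, the remainders of $\chi f$ have the same increments as those of $f$ on the window, and are constant before and after it.

At a time in the window but not in $\Gamma_{d+1}$, take $y$ as in (iii). Since $f=f\circ\Pi$ on $B_{d+2}$,

$$f(z_j+y)=f(z_j+X_i-X_i^*)=f^{+i}(z_j-X_i^*).$$

So $y=\Psi_i$, by (ii). It follows that

$$N=2\chi\,\nabla f(z_j)\cdot(X_i-X_i^*-\Psi_i)$$

vanishes outside $[s,\tau)\cap\Gamma_{d+1}$. By (11), $N-R_i(\chi f,z_j)$ is a semimartingale. By ($\mathrm A_{d+1}$), $R_i(\chi f,z_j)$ is constant on every interval on which $N$ has no zero. Lemma 3.3 shows that $N$ is a semimartingale. Hence so is each $\chi\nabla f(z_j)\cdot X_i$, and by (i) so is $\Pi X_i$. Thus the rows of $\Pi$ are multipliers.

Now

$$f'^{\,\pm i}(z)=\chi f(\Pi z\pm\Pi X_i).$$

The substitution $(\phi,L,y)\mapsto\phi(L\,\cdot+y)$ is $C^3$ into $H^\ell(B_{n+3})$, with derivatives bounded on bounded sets, when $\phi$ ranges over a Sobolev space on $R^n$ of sufficiently high order. We apply it to an extension of $f$ from $B_{n+5}$, for arbitrary $\ell$. Itô's formula shows that $f'$ is admissible, and therefore so is $f''$.

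Let $z\in B_{d+1}$. For $u=f'$, the terms in (12) are $O(|\Pi(t_k)\delta_kX_i|^3)$. By (5) and the continuity of $X_i$, their sum tends to $0$. Thus $R_i(f',z)=0$, and

$$R_i(f'',z)=R_i(\chi f,z).$$

Let $\Phi$ be the tuple of all the fields $f''^{\,\pm i}$, restricted to $B_{d+3/2}$. It is a Hilbert-valued semimartingale, and by (16) it vanishes outside $[s,\tau)\cap\Gamma_{d+1}$. The process $R_i(f'',z)$ has the form $J(\Phi,\xi)$. By ($\mathrm A_{d+1}$), it is constant on every interval on which $\Phi$ has no zero. Lemma 3.2 shows that it vanishes. So $R_i(f,z)$ is constant on the window, and (W) gives ($\mathrm A_d$).

*Step 5: The choice of weights.* Consider any window. By Step 4 and part (a) of Definition 2.4, every $\Pi x_i$ is a semimartingale. Hence

$$q=\nabla f'(-x_0)=\Pi\,(\nabla f)(-\Pi x_0)$$

is a semimartingale. It is a multiplier, because $q\cdot X_i=q\cdot\Pi X_i$.

There are countably many windows. Choose weights $\lambda$ satisfying (6) for $q$ and for the rows of $\Pi$, in all the windows at once.

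In a given window, let $Q_i$ be the sum of $[J(p,x_i)]$ over the rows $p$ of $\Pi$. For $u=f'$, the terms in (14) equal

$$-q(t_k)\cdot\delta_kx_i+O\big(|\Pi(t_k)\delta_kx_i|^2\big).$$

By Lemma 2.3, the increments of $G_i(f')+J(q,x_i)$ are bounded in absolute value by a constant times those of $Q_i$. The second equation in (6) gives $\int\lambda_i\,dQ_i=0$. The first one then gives

$$D(f')=\sum_i\int\lambda_i\,dG_i(f')=-\sum_i\int\lambda_i\,dJ(q,x_i)=0 .$$

We now show, again by downward induction, that $D(f)$ is constant on every interval contained in $\Gamma_d$. Assume this for $d+1$ and fix a $d$-window. Then $D(f'')=D(\chi f)$ is constant on every interval on which $\Phi$ has no zero. It has the form required in Lemma 3.2, with $p=\Phi$, so it vanishes. Thus $D(f)$ is constant on the window, and (W) completes the induction. For $d=0$ we obtain $D(f)=0$.

*Step 6: The inequality.* By (13), the identity $D(f)=0$ reads

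$$v_t(0)-v_0(0)=\sum_i\int_0^t\lambda_i\,\langle\varepsilon_{-x_i},df^{+i}\rangle .\tag{17}$$

Write $f^{+i}=M^i+F^i$ as in Lemma 3.5. For $z\in B_1$ the process $f^{+i}(z)$ is a submartingale, so its predictable part $F^i(z)$ is nondecreasing. By continuity in $z$ this holds for all such $z$ simultaneously. Riemann sums then show that $\int\langle\varepsilon_{-x_i},dF^i\rangle$ is nondecreasing.

The right side of (17) is therefore a local martingale plus a nondecreasing process, both starting at $0$. The local martingale is at most $1$, so its expectation is nonnegative by Fatou's lemma. This proves the proposition. □

**Proof of Theorem 3.1.** *Necessity.* Let $g^k\in\mathcal H_c$ converge to $g$, and let $\lambda^k$ be the weights of $g^k$. Fix a countable set of multipliers. For $p$ in this set, put $y_i=J(p,h_i-g)$ and $w_i=y_i-y_0$. The $w_i$ are continuous semimartingales. By locality,

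$$e^k:=J(p,g^k-g)=y_0+\sum_i\int\lambda_i^k\,dw_i .$$

By (2), $e^k\to0$ uniformly in probability. Passing to a subsequence, we may assume that the convergence is almost sure for every $p$ in the set.

Choose a finite measure $\mu$ on the predictable sets whose null sets are negligible for the drifts and the quadratic variations of all the $w_i$. By Mazur's lemma in $L_2(\mu)$, suitable convex combinations of $\lambda^k,\lambda^{k+1},\dots$ converge $\mu$-almost everywhere to weights $\lambda$. Dominated convergence gives $y_0=-\sum\int\lambda_i\,dw_i$. So the $y_i$ are semimartingales, and the first equation in (6) holds.

The weights $\lambda^k$ take only the values $0$ and $1$. Hence

$$\sum_i\int\lambda_i^k\,d[y_i]=[e^k]=(e^k)^2-2\sum_i\int e^k\lambda_i^k\,dy_i ,$$

which tends to $0$ in probability. Pass to a further subsequence along which this convergence is almost sure for every $p$, and choose the convex combinations anew. Their limit satisfies both equations in (6).

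*Sufficiency.* Fix $\epsilon>0$ and put $x_i=(r+1)(h_i-g)/\epsilon$. This family is balanced. It suffices to find a causal combination $x$ of it with $P(\sup|x|\ge r+1)<\epsilon$.

We use dynamic programming, in the form of El Karoui [6]. Let $c(z)=\min\{1,(|z|-r)^+\}$. For a stopping time $\sigma$ put

$$V(\sigma,z)=\operatorname*{ess\,inf}_x\ \mathbb E\Big[\sup_{s\ge\sigma}c\big(z+x(s)-x(\sigma)\big)\,\Big|\,\mathcal F_\sigma\Big],\tag{18}$$

where $x$ ranges over the causal combinations of the $x_i$. Choose a version with values in $[0,1]$ which is $1$-Lipschitz in $z$. Approximation by countably valued variables shows that (18) also holds for $\mathcal F_\sigma$-measurable $z$. Two combinations can be pasted after $\sigma$ along an event in $\mathcal F_\sigma$. So the family in (18) is directed downward, and the infimum commutes with conditional expectations.

Let $\sigma\le\tau$ be stopping times such that $|x_i-x_i(\sigma)|\le\frac18$ on $[\sigma,\tau]$ for all $i$. Put

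$$\sigma_t=(\sigma+t)\wedge\tau,\qquad\tilde x_i(t)=x_i(\sigma_t)-x_i(\sigma),\qquad U_t=V(\sigma_t,\cdot).$$

We check the assumptions of Proposition 4.1 in the filtration $(\mathcal F_{\sigma_t})$.

A multiplier $p$ of the $\tilde x_i$ yields the multiplier $\hat p(s)=p(s-\sigma)I_{[\sigma,\tau)}(s)$ of the $x_i$. The process $J(\hat p,x_i)$ is constant before $\sigma$ and after $\tau$, and

$$J(p,\tilde x_i)(t)=J(\hat p,x_i)(\sigma_t).$$

Hence the $\tilde x_i$ are balanced, with the time-shifted weights.

Let $|z|\le r-1$ and $t<t'$. Starting at time $\sigma_t$ from $z+\tilde x_i(t)$, one may follow $x_i$ until $\sigma_{t'}$ at no cost, and then continue with any combination. So $U_t(z+\tilde x_i(t))$ is a submartingale. By (18), its expectation is an infimum of continuous functions of $t$. Being upper semicontinuous and nondecreasing, the expectation is right-continuous. The bounded submartingale is therefore right-continuous in $L_1$.

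Put $\bar V(\sigma)=(V(\sigma,\cdot)*\rho*\rho*\rho)(0)$. Proposition 4.1 gives $\mathbb E\bar V(\sigma)\le\mathbb E\bar V(\tau)$.

Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which some $x_i$ has moved by $\frac18$, or $1$ if there is none. On $\{\tau_k=1\}$ we have $V(\tau_k,\cdot)=c$, and so $\bar V(\tau_k)=0$. Therefore

$$\mathbb E\bar V(0)\le\mathbb E\bar V(\tau_k)\le P(\tau_k<1)\to0 .$$

Since $V(0,\cdot)$ is nonnegative and continuous, $V(0,0)=0$ almost surely. Thus some causal combination satisfies $\mathbb E\sup_sc(x(s))<\epsilon$, which gives the required estimate. □

## 5. The convexity of the hull and of the attainable set

The first equation in (6) is affine in $g$ and in the weights. Any loss of convexity must come from the second.

**Theorem 5.1.** *Let $\mathcal H=\{h_0,\dots,h_m\}\subset\mathcal C$. Then $\overline{\mathcal H_c}$ is convex if and only if $J(p,h_i-h_0)$ has bounded variation for every multiplier $p$ and every $i$. If this fails for $i=j$, then $\overline{\mathcal H_c}$ contains at most $m+1$ points of the line through $h_0$ and $h_j$.*

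**Proof.** For a multiplier $p$ write $w_i=J(p,h_i-h_0)$. For the family $h_i-g$, the first equation in (6) reads

$$J(p,g-h_0)=\sum_i\int\lambda_i\,dw_i .\tag{19}$$

Suppose that all the $w_i$ have bounded variation. Then (19) implies that each $J(p,h_i-g)$ has bounded variation, so the other requirements of balance hold automatically. Equation (19) is preserved by convex combinations of the pairs $(g,\lambda)$. Convexity follows from Theorem 3.1.

Suppose instead that, for some $p$, the continuous semimartingale $w_j$ is not of bounded variation. Then the measure $dP\,d[w_j]$ is not zero. Write $d[w_i,w_j]=b_i\,d[w_j]$. By the Kunita–Watanabe inequality,

$$d[w_i-\theta w_j]\ge(b_i-\theta)^2\,d[w_j].$$

If $h_0+\theta(h_j-h_0)$ belongs to $\overline{\mathcal H_c}$, the second equation in (6) forces $\theta\in\{b_0,\dots,b_m\}$ almost everywhere for this measure. At most $m+1$ constants $\theta$ can have this property. □

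**Corollary 5.2.** *Under the condition of Theorem 5.1, the closure in probability of the attainable set $A(\tau)=\{h(\tau):h\in\mathcal H_c\}$ is convex, for every stopping time $\tau$.*

**Proof.** It is the closure of the image of $\overline{\mathcal H_c}$ under a continuous linear map. □

**Remark 5.3.** On a one-point probability space, the semimartingales are the càdlàg functions of bounded variation. The condition of Theorem 5.1 then holds automatically, which recovers Theorem 6.4 of [2]. Theorem 3.1 also identifies the closure in that setting. It consists of the functions $g$ for which (19) can be solved, with common weights, for each countable set of multipliers.

## 6. Approximations

When there are no multipliers, causal swapping yields much more than convex combinations.

**Theorem 6.1.** *Let $\mathcal H\subset\mathcal C$ be finite. Then $\mathcal H_c$ is dense in $\mathcal C$ if and only if every multiplier of $\mathcal H$ vanishes on $[0,1)$.*

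**Proof.** If $p$ vanishes on $[0,1)$, then $J(p,\cdot)=0$ by locality. So the condition makes the family $h_i-g$ balanced for every $g$, and Theorem 3.1 gives the density.

Conversely, suppose that $\mathcal H_c$ is dense, and let $p$ be a multiplier. Apply (19) to $g(t)=h_0(t)+ate$, where $e\in R^n$ and $a$ is real. The left side is $a\int_0^tp(s)\cdot e\,ds$. The right side is bounded in probability, uniformly in $a$. Hence the integral vanishes for all $t$ and $e$, and right-continuity gives $p=0$ on $[0,1)$. □

For a single real process the multipliers can be eliminated. For stopping times $\sigma\le\tau$, say that $h$ is a *semimartingale on* $[\sigma,\tau]$ if $h(\cdot\wedge\tau)-h(\cdot\wedge\sigma)$ is a semimartingale. Say that $h$ is *nowhere a semimartingale* if this happens only when $\sigma=\tau$ almost surely.

**Corollary 6.2.** *Let $n=1$, $h\in\mathcal C$ and $\mathcal H=\{0,h\}$.*

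(a) *$\overline{\mathcal H_c}$ is convex if and only if $h$ has bounded variation on every stochastic interval on which it is a semimartingale. Otherwise, the only constant multiples of $h$ in $\overline{\mathcal H_c}$ are $0$ and $h$.*

(b) *$\overline{\mathcal H_c}=\mathcal C$ if and only if $h$ is nowhere a semimartingale.*

**Proof.** We have $J(I_{[\sigma,\tau)},h)=h(\cdot\wedge\tau)-h(\cdot\wedge\sigma)$. So $I_{[\sigma,\tau)}$ is a multiplier exactly when $h$ is a semimartingale on $[\sigma,\tau]$. Theorems 5.1 and 6.1 now give both "only if" statements and the last sentence of (a).

Conversely, let $p$ be a multiplier, and take $\alpha_k,\beta_k$ and $E_\gamma$ from the proof of Lemma 3.2. On $[\alpha_k,\beta_k)$ we have $|p|\ge\gamma$ and $h=(ph)/p$. By Itô's formula, $h$ is a semimartingale on $[\alpha_k,\beta_k]$.

Under the condition in (b), all these intervals are trivial, for every $\gamma$. Thus $p=0$ on $[0,1)$, and Theorem 6.1 applies.

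Under the condition in (a), $h$ has bounded variation on each of these intervals. By (5), $\int I_{E_\gamma}\,d[J(p,h)]=0$. Letting $\gamma\to0$ and using (8) gives $[J(p,h)]=0$. So $J(p,h)$ has bounded variation, and Theorem 5.1 applies. □

Part (b) is a strong converse to the Bichteler–Dellacherie theorem for continuous processes. Suppose that a price is nowhere a semimartingale. A trader who holds one unit or none, and trades finitely often, can then keep the accumulated gain within $\epsilon$ of any given process in $\mathcal C$, at all times, with probability at least $1-\epsilon$.

**Example 6.3.** A continuous semimartingale has finite quadratic variation, and has bounded variation wherever the latter is constant. So a real $h\in\mathcal C$ is nowhere a semimartingale in each of the following cases:

- its paths are Hölder continuous of an order above $\frac12$ and have unbounded variation on every interval;
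- on every rational interval, $\sum(\delta_kh)^2$ tends to infinity in probability.

In both cases the causal hull of $\{0,h\}$ is dense, whatever the law of $h$. Fractional Brownian motion with a Hurst index other than $\frac12$ falls under one of them, see Rogers [14]. Thus, in that scale, convexity fails only at the index of Example 2.2. □

In higher dimension the criterion cannot be checked on fixed projections.

**Example 6.4.** Let $\phi$ be a deterministic real function as in the first case of Example 6.3, and let $W$ be a Brownian motion for the filtration. Define

$$h=\big(\phi,\ W+J(W,\phi)\big),\qquad\mathcal H=\{0,h\}.$$

For a fixed nonzero $e\in R^2$, the process $e\cdot h$ differs from $(e_1+e_2W)\phi$ by a semimartingale. If it is a semimartingale on $[\sigma,\tau]$, then $I_{[\sigma,\tau)}(e_1+e_2W)$ is a multiplier of $\{0,\phi\}$. Such a multiplier vanishes, so $\sigma=\tau$. Hence every one-dimensional projection of $\mathcal H_c$ is dense.

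On the other hand, $p=(-W,1)$ satisfies $J(p,h)=W$. So $p$ is a multiplier, and by Theorem 5.1 the set $\overline{\mathcal H_c}$ is not convex. It does not even contain $\frac12h$. □

**Conclusion.** For finitely many continuous adapted processes in $R^n$, the convexity of the closed decomposed hull survives the loss of foresight exactly when no multiplier reveals a martingale part. The swaps are obtained from a value function, so the argument gives neither an explicit rule nor a bound on their number. It also uses the finite dimension, in the induction on the rank of the gradients, and we make no claim for infinite-dimensional ranges.
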